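\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\ran}{ran}

\title{Functional Synthetic Control in Short Panels:\\ Minimax Rates under a Latent Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for synthetic control under latent factor models usually require many pre-treatment periods. We ask whether an infinite-dimensional outcome, such as a curve or a distribution, can take their place. Outcomes lie in a metric space isometric to a closed convex subset of a Hilbert space. They follow a linear factor model with i.i.d.\ control units, bounded loadings, errors independent over time and of the loadings, and latent overlap. The error laws are unknown, and the number $T_0$ of pre-treatment periods is fixed. We show that a Cameron--Martin condition is sufficient, and under regularity conditions necessary, for consistent estimation of the treated unit's counterfactual mean. We then find the minimax risk in every infinite-dimensional space of this kind. Suppose that in each pre-treatment period an unknown affine function of $K$ basis coefficients recovers the loadings up to an error with second and fourth moments $O(K^{-\beta})$. With $N$ units, the risk is of order $N^{-\beta/(1+\beta)}$ if $T_0=1$ and $N^{-\min(\beta,1)}$ if $T_0\ge2$, except that it is $(\log N)/N$ if $T_0=2$ and $\beta=1$. For $T_0\ge2$, the optimal weights come from a product of projections and need no tuning. We also construct asymptotically valid prediction sets.
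\end{abstract}

\section{Introduction}

When one region adopts a policy, the synthetic control method (SCM) imputes its untreated outcome by a weighted average of other regions (Abadie and Gardeazabal, 2003; Abadie et al., 2010). The usual justification is a latent factor model, in which good weights balance unobserved loadings. The loadings are seen only through noisy pre-treatment outcomes. Bias bounds therefore need a long pre-treatment history, and bias can persist even then (Ferman and Pinto, 2021; Ben-Michael et al., 2021). Average effects over many treated units can be estimated from short panels (Imbens et al., 2021), but a single treated unit offers no such averaging.

The SCM now covers distributions (Gunsilius, 2023) and objects in geodesic spaces (Kurisu et al., 2025, 2026). Okano and Kurisu (2026) embed the outcome space isometrically in a Hilbert space. They define a functional synthetic control (FSC) estimator and a ridge augmented version, and bound their errors under a model with scalar loadings and function-valued factors. That model raises a basic question. Each period supplies infinitely many measurements of the same few loadings, so how many periods are needed?

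Existing theory does not answer it. The bound in Theorem 2 of Okano and Kurisu (2026) contains a multiple of the $\ell^1$ norm of the weights, and does not vanish as units are added. The asymptotic theory of the geodesic SCM and its augmented version lets $T_0$ grow. Tian et al.\ (2023) and Sun et al.\ (2025) show that additional outcomes can act as additional periods. The bounds of Sun et al.\ assume errors that are independent across outcomes, and the correlated case is left open. Bounds for principal component regression (Bing et al., 2020) become small when the factors dominate the largest eigenvalue of the noise covariance. For a fixed law on a Hilbert space, that ratio stays bounded however finely the curves are observed.

In this paper, we answer the question when the controls are i.i.d., the loadings are bounded, and the errors are independent over time and of the loadings. Treatment may be selected on unobservables, subject to overlap. Theorem~\ref{thm:cm} shows that a fixed $T_0$, even $T_0=1$, permits consistent estimation if the relevant factors lie outside the Cameron--Martin space of the errors. Under regularity conditions the converse holds too.

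Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower}, is the minimax squared error in every infinite-dimensional embeddable space. Suppose that in each period an unknown affine function of $K$ coefficients recovers the loadings with error moments of order $K^{-\beta}$ (Assumption~\ref{ass:rate}). For fixed $T_0$, the rate $\psi_N(\beta,T_0)$ is
\begin{equation}\label{eq:rate}
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccc}
 & \beta<1 & \beta=1 & \beta>1\\ \hline
T_0=1 & N^{-\beta/(1+\beta)} & N^{-1/2} & N^{-\beta/(1+\beta)}\\
T_0=2 & N^{-\beta} & N^{-1}\log N & N^{-1}\\
T_0\ge3 & N^{-\beta} & N^{-1} & N^{-1}
\end{array}
\end{equation}
The case $\beta=1$ arises when factors and errors are equally rough (Example~\ref{exm:gauss}). Three periods then give the rate $1/N$, which could not be improved even if the loadings were observed. No larger fixed number of periods improves any rate in the last row. Theorem~\ref{thm:inf} adds prediction sets whose asymptotic coverage holds conditionally on the treated unit's loadings.

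Two earlier lines of work are close to ours. Theorem~\ref{thm:cm} is a panel counterpart of near-perfect classification of functional data (Delaigle and Hall, 2012; Berrendero et al., 2018), and its converse uses the idea of Shepp (1965). The gain from a second period is related to two-view regression (Kakade and Foster, 2007), where the canonical variates are treated as known. Ma and Li (2020) bound the cost of estimating those variates for Gaussian data, when the sample size exceeds a large multiple of the dimension.

Our setting differs in two respects. First, the optimal rates require about as many coefficients as units. Second, we make no tail assumption on the standardized coefficients, so sample covariance matrices need not approximate their expectations, and many sample canonical correlations can equal one by chance. Our proofs avoid covariance estimation for the errors. They rest on permutation symmetry and on a deterministic inequality for projections that alternate between two increasing chains of subspaces.

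Section~\ref{sec:setup} gives the model and examples, Section~\ref{sec:method} the estimator, and Section~\ref{sec:results} the theorems. Section~\ref{sec:conclusion} discusses limitations. All proofs are in the Appendix.

\section{Setup}\label{sec:setup}

\subsection{Outcomes in Metric Space and Causal Effects}

We observe units $i=1,\dots,N$ in periods $t=1,\dots,T$, where $T=T_0+1$. Only unit $1$ is treated, and only in period $T$. The untreated outcomes $\nu_{it}^N$ and the treated outcome $\nu_{1T}^I$ lie in a metric space $(\mathcal M,d)$. A causal effect is a comparison of $\nu_{1T}^I$ with the missing $\nu_{1T}^N$. Nothing is assumed about $\nu_{1T}^I$, so the \emph{data} are all the other observed outcomes. An estimator is a measurable $\mathcal M$-valued function of the data.

As in Okano and Kurisu (2026), there is an isometry $\Psi$ from $\mathcal M$ onto a closed convex subset $\mathcal Y$ of a separable Hilbert space $\mathcal H$. After translating and passing to a subspace, we may assume that $\mathcal Y-\mathcal Y$ spans a dense subspace of $\mathcal H$. We call $\mathcal M$ infinite-dimensional if $\mathcal H$ is. Write $Y_{it}=\Psi(\nu_{it}^N)$. Fix an orthonormal basis $(\varphi_k)$, padded with zeros if $\dim\mathcal H<\infty$, and put
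\[
x_{it}^{(K)}=(\langle Y_{it},\varphi_1\rangle,\dots,\langle Y_{it},\varphi_K\rangle)'.
\]
We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, Hilbert and Frobenius norms.

\begin{ass}[Latent factor model]\label{ass:model}
For some $\eta_t\in\mathcal H$ and linear maps $A_t:\mathbb R^J\to\mathcal H$,
\[
Y_{it}=\eta_t+A_t\phi_i+\varepsilon_{it},\qquad A_t\phi_i=\sum_{j=1}^J\phi_{ij}\mu_{jt}.
\]
The vectors $(\phi_i,\varepsilon_{i1},\dots,\varepsilon_{iT})$ are independent across units and identically distributed for $i\ge2$. For $i\ge2$, the variables $\phi_i,\varepsilon_{i1},\dots,\varepsilon_{iT}$ are independent, centered and square integrable, with
\[
E\phi_i\phi_i'=I_J,\qquad |\phi_i|\le M,\qquad \|A_T\|_{\mathrm{op}}\le M,\qquad \sigma^2:=E\|\varepsilon_{iT}\|^2\le M^2.
\]
\end{ass}

\begin{ass}[Latent overlap]\label{ass:overlap}
The law of $(\phi_1,\varepsilon_{11},\dots,\varepsilon_{1T_0})$ has density at most $\Lambda$ with respect to the corresponding law for a control. The error $\varepsilon_{1T}$ is independent of this vector and is distributed as $\varepsilon_{2T}$.
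\end{ass}

All parameters and laws are unknown, including $J$; note that $J\le M^2$. Let $m_i=\eta_T+A_T\phi_i$. Then $m_1=E[Y_{1T}\mid\phi_1]\in\mathcal Y$, and $\nu^*=\Psi^{-1}(m_1)$ is the Fr\'echet mean of $\nu_{1T}^N$ given $\phi_1$. We measure an estimator by
\[
\mathcal R(\hat\nu)=E\,d^2(\hat\nu,\nu^*)=E\,d^2(\hat\nu,\nu_{1T}^N)-\sigma^2 .
\]
This is its prediction error in excess of the unavoidable post-treatment noise.

To quantify the information in one period, define
\[
v_t(K)=\inf_f E\bigl(|\zeta|^2+|\zeta|^4\bigr),\qquad \zeta=\phi_2-f(x_{2t}^{(K)}),
\]
where $f$ ranges over affine maps from $\mathbb R^K$ to $\mathbb R^J$.

\begin{ass}[Information rate]\label{ass:rate}
For some $\beta>0$, $v_t(K)\le MK^{-\beta}$ for all $K\ge1$ and $t\le T_0$.
\end{ass}

\subsection{Examples}

\begin{exm}[Functional data with equally rough factors and errors]\label{exm:gauss}
Let $\mathcal M=L^2([0,1])$ and $\varepsilon_{it}\sim N(0,\Sigma_t)$ for $t\le T_0$, with any injective covariance operators $\Sigma_t$. Draw the factors $\mu_{jt}$ independently from $N(0,\Sigma_t)$ and hold them fixed. Gram--Schmidt orthogonalization of the error coefficients turns the centered $x_{it}^{(K)}$ into $G_K\phi_i+N(0,I_K)$, where $G_K$ consists of the first $K$ rows of an array of independent standard normal variables. Least squares recovers $\phi_i$ with error $N(0,(G_K'G_K)^{-1})$, and $G_K'G_K/K\to I_J$. Almost surely, therefore, Assumption~\ref{ass:rate} holds with $\beta=1$ and a finite $M$, whichever basis was fixed.
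\end{exm}

\begin{exm}[One-dimensional probability distributions]
For the $2$-Wasserstein space on $\mathbb R$, the map $\Psi$ gives the quantile function. Let $J=1$, $\varphi_k(x)=\sqrt2\sin(\pi kx)$, and
\[
Y_{it}(x)=x+a\sum_{k\ge1}k^{-3-\beta}\bigl(k^{(\beta-1)/2}\phi_i+\xi_{itk}\bigr)\varphi_k(x),
\]
with bounded, centered, i.i.d.\ $\xi_{itk}$. For small $a>0$ these functions are increasing. Weighted least squares recovers $\phi_i$ with variance of order $(\sum_{k\le K}k^{\beta-1})^{-1}$ and fourth moment of smaller order. Thus Assumption~\ref{ass:rate} holds with exponent $\beta$.
\end{exm}

In both examples the errors can be as large as the factors in the metric $d$.

\section{Synthetic Control by Alternating Projections}\label{sec:method}

\paragraph{General form.}
A \emph{smoother} is an $N\times N$ matrix $W$ computed from the pre-treatment outcomes, such that $W\mathbf 1=\mathbf 1$ and relabeling the units permutes its rows and columns accordingly. It defines the weights and the estimator
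\begin{equation}\label{eq:est}
\hat\gamma_i=W_{1i}+\frac{W_{11}}{N-1}\quad(i\ge2),\qquad
\hat\nu=\Psi^{-1}\Bigl(\pi_{\mathcal Y}\Bigl(\sum_{i=2}^N\hat\gamma_iY_{iT}\Bigr)\Bigr),
\end{equation}
where $\pi_{\mathcal Y}$ is the nearest-point projection onto $\mathcal Y$. The weights sum to one and may be negative, as in the augmented FSC. Including the target unit in the design is a device from distribution-free regression (Forster and Warmuth, 2002).

Let $\Phi$ be the $N\times J$ matrix with rows $\phi_i'$, and let $B=(A_T^*A_T)^{1/2}$. Write $P_0$ and $E_0$ for the law and expectation under which unit $1$ is distributed like a control.

\begin{lem}\label{lem:smoother}
Under Assumptions~\ref{ass:model} and~\ref{ass:overlap}, every smoother satisfies
\[
\mathcal R(\hat\nu)\le\frac{\Lambda}{N}\Bigl\{2E_0\|(\Phi-W\Phi)B\|_F^2+(8M^4+2M^2)E_0\|W\|_F^2\Bigr\}.
\]
\end{lem}

We therefore want a matrix of small Frobenius norm that nearly fixes the unobserved $\Phi$.

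\paragraph{Choice of the smoother.}
Let $P_t(K)$ be the orthogonal projection in $\mathbb R^N$ onto the span of $\mathbf 1$ and the vectors $(\langle Y_{it},\varphi_k\rangle)_{i=1}^N$, $k\le K$. For $T_0=1$, take
\begin{equation}\label{eq:one}
W=P_1\bigl(\lceil N^{1/(1+\beta)}\rceil\bigr).
\end{equation}
For $T_0\ge2$ and $N\ge9$, put $K_j=2^{j-1}\lceil\sqrt N\rceil$, and let $L$ be the first index with $K_L\ge N$. Then $L\ge3$ and $K_L<2N$. Let $(t_j)$ be $1,2,1,2,\dots$ if $T_0=2$, and $1,2,3,1,2,3,\dots$ if $T_0\ge3$. Take
\begin{equation}\label{eq:alt}
W=H_LH_{L-1}\cdots H_1,\qquad H_j=P_{t_j}(K_j).
\end{equation}
In words, regress the post-treatment outcomes on $\sqrt N$ coefficients from one period, regress the fitted values on twice as many coefficients from the next period, and continue. This uses neither $J$, nor $\beta$, nor a penalty. Alternating regressions on fixed spaces are classical (Breiman and Friedman, 1985); here the spaces grow.

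The next lemma says that one period nearly annihilates whatever is orthogonal to the loadings and built from the other periods. Let $\Pi$ be the projection onto the column space of $Z=[\mathbf 1,\Phi]$.

\begin{lem}\label{lem:perm}
Suppose Assumption~\ref{ass:model} holds. Let $R$ be a matrix with $N$ rows that is a function of $\Phi$ and of the errors in periods other than $t$. For every $K$,
\[
E_0\bigl[\|P_t(K)R\|_F^2\mid\Phi,R\bigr]\le2\|\Pi R\|_F^2+\frac{4(J+1)K}{N-1}\|R\|_F^2 .
\]
\end{lem}

Since $K_1K_2\asymp N$, the first two steps of \eqref{eq:alt} already reduce the variance to order $1/N$. They leave a large approximation error. Each later step removes most of the error made by its predecessor, which used a different period, and adds a smaller one.

\section{Finite-Sample Error Bounds and Inference}\label{sec:results}

\subsection{Consistency with a Fixed Number of Periods}

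Let $\Sigma_t$ be the covariance operator of $\varepsilon_{2t}$. Its Cameron--Martin space is $\ran\Sigma_t^{1/2}$, with no closure taken. Define
\[
\mathcal N=\{h\in\mathbb R^J: A_th\in\ran\Sigma_t^{1/2}\text{ for all }t\le T_0\}.
\]
These are the changes of loading that the errors can mimic. Call a density $p$ on $\mathbb R$ \emph{regular} if $\sqrt p$ is absolutely continuous with derivative in $L^2(\mathbb R)$. The normal density is regular, as are many compactly supported densities.

\begin{thm}\label{thm:cm}
Fix $T_0\ge1$ and a model satisfying Assumptions~\ref{ass:model} and~\ref{ass:overlap}.
\begin{enumerate}
\item[(a)] Suppose $A_Th=0$ for all $h\in\mathcal N$. Let $W$ be the projection onto $\sum_{t\le T_0}\ran P_t(K)$, where $K\to\infty$ and $K/N\to0$. Then $\mathcal R(\hat\nu)\to0$.
\item[(b)] Suppose $A_Th\ne0$ for some $h\in\mathcal N$. Assume that $\Lambda=1$, that $\phi_1$ has a Lebesgue density, and that the standardized Karhunen--Lo\`eve scores of the pre-treatment errors are i.i.d.\ with a regular density. Then there is $c>0$ such that $\mathcal R(\hat\nu)\ge c$ for every $N$ and every estimator, even one that knows the model.
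\end{enumerate}
\end{thm}

If $\mathcal H$ is finite-dimensional and the $\Sigma_t$ are nonsingular, then $\mathcal N=\mathbb R^J$, and part (b) is the familiar obstacle to short panels. In infinite dimensions $\Sigma_t^{1/2}$ is compact, so its range is always a proper subspace.

\subsection{Minimax Rates under Latent Factor Model}

Let $\mathcal P=\mathcal P(\beta,T_0,M,\Lambda)$ be the class of models with outcomes in $\mathcal M$ that satisfy Assumptions~\ref{ass:model}--\ref{ass:rate}. Recall the rate $\psi_N$ from \eqref{eq:rate}.

\begin{thm}\label{thm:upper}
Use \eqref{eq:one} if $T_0=1$ and \eqref{eq:alt} if $T_0\ge2$. There is a constant $C$, depending only on $\beta$ and $M$, such that for all $N\ge9$,
\[
\sup_{\mathcal P}\mathcal R(\hat\nu)\le C\Lambda\,\psi_N(\beta,T_0).
\]
\end{thm}

\begin{thm}\label{thm:lower}
Let $\mathcal M$ be infinite-dimensional, $M\ge3$ and $\Lambda\ge1$. There is $c>0$, depending only on $\beta$, $T_0$ and $\mathcal M$, such that for all $N\ge9$,
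\[
\inf_{\hat\nu}\sup_{\mathcal P}\mathcal R(\hat\nu)\ge c\,\psi_N(\beta,T_0).
\]
The infimum is over all estimators. The bound already holds for models with one factor, errors of norm at most one, and no selection.
\end{thm}

With one period, using $K$ coefficients costs $K/N$, as in ordinary series regression. A second period removes this cost, apart from the logarithm at $\beta=1$, and a third removes the logarithm. The risk is then of order $N^{-\beta}+1/N$, as if the best affine map from the first $N$ coefficients to the loadings were known. The proof of Theorem~\ref{thm:upper} uses Assumption~\ref{ass:rate} only for $K<2N$, so it also applies to finite-dimensional outcomes that satisfy the assumption in that range.

The following three remarks are proved in Appendix~\ref{sec:proofs}.

\begin{rmk}[Light tails do not help with one period]\label{rmk:light}
For $T_0=1$, Theorem~\ref{thm:lower} remains true if the pre-treatment errors must be linear combinations of independent random signs.
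\end{rmk}

\begin{rmk}[Unit-specific error laws]\label{rmk:hetero}
Enlarge the model by giving each unit an i.i.d.\ latent label that determines the laws of its pre-treatment errors. Require these errors to be centered and independent over time given the label. Under the conditions of Theorem~\ref{thm:lower}, the minimax rate is then $N^{-\beta/(1+\beta)}$ for every fixed $T_0$. Some restriction on such heterogeneity is thus necessary for further periods to improve the rate.
\end{rmk}

\begin{rmk}[Comparison with the FSC estimators]\label{rmk:fsc}
Let $\mathcal M=L^2([0,1])$. There is a model with bounded errors, $\sigma>0$ and $v_t\equiv0$ in which the FSC and ridge augmented FSC estimators have $\liminf_N\mathcal R\ge\sigma^2/(2T_0+1)$. This holds for any truncation level and ridge penalty chosen from pre-treatment data. The cause is the sparsity of the FSC weights, which augmentation does not undo.
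\end{rmk}

\subsection{Inference}

With a few pre-treatment periods, calibration over time is not available at conventional levels. We calibrate across units, in the spirit of the placebo test of Abadie et al.\ (2010); see also Liu and Xu (2026). Put $\tilde Y_i=Y_{iT}$ for $i\ge2$, let $\tilde Y_1$ be their average, and set $\hat Y_i=\sum_lW_{il}\tilde Y_l$. For $\alpha\in(0,1)$, let $\hat q$ be the empirical $(1-\alpha)$-quantile of $\|Y_{iT}-\hat Y_i\|$, $i\ge2$. Define
\[
\hat C=\{\nu\in\mathcal M:d(\nu,\hat\nu)\le\hat q\}.
\]

\begin{thm}\label{thm:inf}
Fix a model and use a smoother as in Theorem~\ref{thm:cm}(a) or Theorem~\ref{thm:upper}. If $\|\varepsilon_{2T}\|$ has a continuous distribution function, then, as $N\to\infty$,
\[
P\bigl(\nu_{1T}^N\in\hat C\mid\phi_1,\ \mathrm{data}\bigr)\to1-\alpha\quad\text{in probability}.
\]
\end{thm}

The treated unit need not be exchangeable with the controls. By the triangle inequality, the interval $d(\nu_{1T}^I,\hat\nu)\pm\hat q$ covers the effect size $d(\nu_{1T}^I,\nu_{1T}^N)$ with asymptotic probability at least $1-\alpha$.

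\section{Concluding Remarks}\label{sec:conclusion}

Under Assumptions~\ref{ass:model}--\ref{ass:rate}, an infinite-dimensional outcome can replace a long pre-treatment history, and three periods give the best rate available from any fixed number. The conclusion has limits. It needs many controls, as the $1/N$ lower bound shows that any method must. It fails when the factors are too smooth relative to the errors, in the sense of Theorem~\ref{thm:cm}(b). The logarithm at $T_0=2$ is a worst-case effect over error laws, and we do not claim it for Gaussian errors. We have not determined the rates when $T_0$ grows with $N$ or when the weights must be non-negative, and we have not studied the estimator numerically.

\section*{References}
\begin{small}
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{J. Amer. Statist. Assoc.}, 105, 493--505.

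Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict. \emph{Amer. Econ. Rev.}, 93, 113--132.

Ben-Michael, E., Feller, A., and Rothstein, J. (2021). The augmented synthetic control method. \emph{J. Amer. Statist. Assoc.}, 116, 1789--1803.

Berrendero, J. R., Cuevas, A., and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. \emph{J. Amer. Statist. Assoc.}, 113, 1210--1218.

Bing, X., Bunea, F., Strimas-Mackey, S., and Wegkamp, M. (2020). Prediction in latent factor regression: Adaptive PCR and beyond. arXiv:2007.10050.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \emph{J. Amer. Statist. Assoc.}, 80, 580--598.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \emph{J. R. Stat. Soc. B}, 74, 267--286.

Ferman, B. and Pinto, C. (2021). Synthetic controls with imperfect pretreatment fit. \emph{Quant. Econ.}, 12, 1197--1221.

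Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.}, 64, 76--102.

Gunsilius, F. F. (2023). Distributional synthetic controls. \emph{Econometrica}, 91, 1105--1117.

Imbens, G., Kallus, N., and Mao, X. (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.

Kakade, S. M. and Foster, D. P. (2007). Multi-view regression via canonical correlation analysis. \emph{Proc. COLT}, 82--96.

Kurisu, D., Zhou, Y., Otsu, T., and M\"uller, H.-G. (2025). Geodesic synthetic control methods for random objects and functional data. arXiv:2505.00331.

Kurisu, D., Zhou, Y., Otsu, T., and M\"uller, H.-G. (2026). Geodesic synthetic control: Augmentation and difference-in-differences. arXiv:2612.10472.

Liu, Z. and Xu, Y. (2026). Unit-level conformal inference for panel counterfactuals. arXiv:2611.19209.

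Ma, Z. and Li, X. (2020). Subspace perspective on canonical correlation analysis: Dimension reduction and minimax rates. \emph{Bernoulli}, 26, 432--470.

Okano, R. and Kurisu, D. (2026). Functional synthetic control methods for metric space-valued outcomes. arXiv:2601.07539.

Shepp, L. A. (1965). Distinguishing a sequence of random variables from a translate of itself. \emph{Ann. Math. Statist.}, 36, 1107--1112.

Sun, L., Ben-Michael, E., and Feller, A. (2025). Using multiple outcomes to improve the synthetic control method. arXiv:2311.16260.

Tian, W., Lee, S., and Panchenko, V. (2023). Synthetic controls with multiple outcomes. arXiv:2304.02272.

\end{small}

\appendix
\numberwithin{lem}{section}

\section{Auxiliary Results}\label{sec:aux}

The first lemma is deterministic. Its right-hand side is a sum of squares, in which each projection acts only on residuals from the other chain.

\begin{lem}\label{lem:energy}
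Let $H_1,\dots,H_L$ be orthogonal projections on a real Hilbert space with $\ran H_j\subset\ran H_{j+2}$. For a vector $x$, let $r_j=x-H_jx$ and
\[
R_i=r_{i-1}+r_{i+1}+r_{i+3}+\cdots,
\]
keeping only indices at most $L-1$. Then
\[
\|x-H_L\cdots H_1x\|^2\le\|r_L\|^2+4\sum_{i=2}^L\|H_iR_i\|^2 .
\]
\end{lem}

The second is a form of Le Cam's two-point argument.

\begin{lem}\label{lem:shift}
Let $\omega$ be a finite or infinite random sequence, and let $w$ be a fixed sequence. Let $\tau$ be the total variation distance between the laws of $\omega$ and $\omega+w$.
\begin{enumerate}
\item[(a)] Suppose the data $X$ and a target $m\in\mathcal H$ are functions of $\omega$, with $X(\omega+w)=X(\omega)$ and $m(\omega+w)=m(\omega)+\Delta$. If $\tau\le1/2$, then $E\|\hat m(X)-m\|^2\ge\|\Delta\|^2/16$ for every $\hat m$.
\item[(b)] If the coordinates of $\omega$ are i.i.d.\ with a regular density $p$, then $\tau\le\|(\sqrt p)'\|_{L^2}\,|w|$.
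\end{enumerate}
\end{lem}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:method}}

\paragraph{Proof of Lemma~\ref{lem:smoother}.}
The joint law of all variables has density at most $\Lambda$ with respect to $P_0$, so it suffices to work under $P_0$. The projection $\pi_{\mathcal Y}$ does not increase the distance to $m_1\in\mathcal Y$. Let $\bar\phi$ be the average control loading, and let $u'$ be the first row of $W\Phi-\Phi$. Since the weights sum to one,
\[
\sum_{i\ge2}\hat\gamma_iY_{iT}-m_1=A_T\{u+W_{11}(\bar\phi-\phi_1)\}+\sum_{i\ge2}\hat\gamma_i\varepsilon_{iT}.
\]
The first term has squared norm at most $2|Bu|^2+8M^4W_{11}^2$. Given the loadings and the pre-treatment errors, the second term is centered with second moment $\sigma^2|\hat\gamma|^2\le2M^2\sum_{i=1}^NW_{1i}^2$. By exchangeability, all rows of $W$ have the same expected squared norm, and so do all rows of $(\Phi-W\Phi)B$. This gives the bound. \qed

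\paragraph{Proof of Lemma~\ref{lem:perm}.}
Write $P=P_t(K)$ and $\kappa=K/(N-1)$. Subtract from each vector $(\langle\varepsilon_{it},\varphi_k\rangle)_{i=1}^N$, $k\le K$, its average over $i$, and let $Q$ project onto the span of the results. Then $\ran P\subset\ran\Pi+\ran Q$, and $Q$ is independent of $(\Phi,R)$. Condition on $(\Phi,R)$.

The matrix $E_0Q$ commutes with all permutation matrices, annihilates $\mathbf 1$, and has trace at most $K$. Hence
\[
E_0Q\preceq\kappa(I-\mathbf 1\mathbf 1'/N),\qquad E_0\|\Pi Q\|_F^2\le J\kappa .
\]
The event $\{\|\Pi Q\|_F^2\le1/2\}$ therefore fails with probability at most $2J\kappa$.

On this event, write a unit vector $z\in\ran P$ as $a+b$ with $a\in\ran\Pi$ and $b\in\ran Q$. Then $1\ge|(I-\Pi)b|^2\ge|b|^2/2$. For fixed $r\perp\ran\Pi$ we obtain $r'z=(Qr)'b\le\sqrt2\,|Qr|$, and so $|Pr|^2\le2|Qr|^2$. Off the event, use $|Pr|\le|r|$. Thus $E_0|Pr|^2\le2(J+1)\kappa|r|^2$. Apply this to the columns of $(I-\Pi)R$, and use $\|PR\|_F^2\le2\|\Pi R\|_F^2+2\|P(I-\Pi)R\|_F^2$. \qed

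\subsection{Proofs for Section~\ref{sec:results}}

\paragraph{Proof of Theorem~\ref{thm:cm}.}
For (a), define a bounded operator $S:\mathcal H^{T_0}\to\mathbb R^J\oplus\mathcal H^{T_0}$ by
\[
Sa=\Bigl(\sum_tA_t^*a_t,\ \Sigma_1^{1/2}a_1,\dots,\Sigma_{T_0}^{1/2}a_{T_0}\Bigr).
\]
For $g\in\mathbb R^J$, independence gives
\[
E\Bigl(g'\phi_2-\sum_t\langle a_t,Y_{2t}-\eta_t\rangle\Bigr)^2=\|(g,0)-Sa\|^2 .
\]
If $(h,y)\perp\ran S$, then $A_th+\Sigma_t^{1/2}y_t=0$ for all $t\le T_0$, so $h\in\mathcal N$. Consequently $(g,0)$ lies in the closure of $\ran S$ whenever $g\perp\mathcal N$. For such $g$, the infimum of the last display over $a_t\in\operatorname{span}(\varphi_1,\dots,\varphi_K)$ tends to zero as $K\to\infty$. Least squares fits the sample at least as well as any fixed affine function, so $E_0|(I-W)\Phi g|^2/N\to0$.

The columns of $B$ are orthogonal to $\ker A_T\supset\mathcal N$. Also $\|W\|_F^2\le T_0K+1$. Lemma~\ref{lem:smoother} now proves (a).

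For (b), write $\varepsilon_{1t}=\sum_k\lambda_{tk}^{1/2}\xi_{tk}e_{tk}$, where $(\lambda_{tk},e_{tk})$ are the eigenpairs of $\Sigma_t$ with $\lambda_{tk}>0$. Since $h\in\mathcal N$, we have $A_th=\sum_k\lambda_{tk}^{1/2}\theta_{tk}e_{tk}$ with $\sum_{t,k}\theta_{tk}^2<\infty$. Shift $\phi_1$ by $\delta h$ and each $\xi_{tk}$ by $-\delta\theta_{tk}$. The data do not change, and $m_1$ moves by $\delta A_Th$. The total variation distance does not depend on $N$. It tends to zero with $\delta$, by continuity of translation in $L^1(\mathbb R^J)$ and Lemma~\ref{lem:shift}(b). Fix a small $\delta>0$ and apply Lemma~\ref{lem:shift}(a). \qed

\paragraph{Proof of Theorem~\ref{thm:upper}.}
We work under $P_0$ and bound the two terms in Lemma~\ref{lem:smoother}, using $\|B\|_{\mathrm{op}}\le M$. Constants $C$ depend only on $\beta$ and $M$.

\emph{Step 1: a single projection.} Let $r=(I-P_t(K))\Phi$. For any affine $f$ we have $\|r\|_F^2\le\sum_i|\phi_i-f(x_{it}^{(K)})|^2$, a sum of i.i.d.\ terms. Hence
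\begin{equation}\label{eq:moments}
E_0\|r\|_F^2\le Nv_t(K),\qquad E_0\|r\|_F^4\le N^2v_t(K)^2+Nv_t(K).
\end{equation}
Since $\|P_1(K)\|_F^2\le K+1$, the smoother $P_1(K)$ has risk at most $C\Lambda(K^{-\beta}+K/N)$. This settles $T_0=1$. From now on $W$ is given by \eqref{eq:alt}.

\emph{Step 2: the variance.} Lemma~\ref{lem:perm} with $R=H_1$ yields
\[
E_0\|W\|_F^2\le E_0\|H_2H_1\|_F^2\le2(J+1)+\frac{4(J+1)K_2(K_1+1)}{N-1}\le C .
\]

\emph{Step 3: the component along the loadings.} Let $\mathcal G=\{Z'Z\succeq NI/2\}$. Since $E_0\|Z'Z/N-I\|_F^2\le(1+M^2)^2/N$, we have $P_0(\mathcal G^c)\le C/N$. Moreover $\|\Phi-W\Phi\|_F^2\le4NM^2$ always. With the seminorm $[X]=(E_0\|X\|_F^21_{\mathcal G})^{1/2}$, Step 2 and Lemma~\ref{lem:smoother} give
\begin{equation}\label{eq:reduce}
\mathcal R(\hat\nu)\le C\Lambda\bigl(1+[\Phi-W\Phi]^2\bigr)/N .
\end{equation}
The event $\mathcal G$ depends only on $\Phi$. So Lemma~\ref{lem:perm} implies
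\begin{equation}\label{eq:contract}
[H_jR]^2\le2[\Pi R]^2+C(K_j/N)[R]^2
\end{equation}
whenever $R$ depends only on $\Phi$ and on periods other than $t_j$.

On $\mathcal G$ we have $\|\Pi X\|_F^2\le2\|Z'X\|_F^2/N$ for every $X$. Put $r_j=(I-H_j)\Phi$. Then $\mathbf 1'r_j=0$ and $\Phi'r_j=r_j'r_j$, so $\|\Pi r_j\|_F^2\le2\|r_j\|_F^4/N$ on $\mathcal G$. By \eqref{eq:moments},
\begin{equation}\label{eq:res}
[r_j]^2\le CNK_j^{-\beta},\qquad[\Pi r_j]^2\le C(NK_j^{-2\beta}+K_j^{-\beta}).
\end{equation}

\emph{Step 4: two periods.} Here $\ran H_j\subset\ran H_{j+2}$, so Lemma~\ref{lem:energy} applies to each column of $\Phi$:
\[
[\Phi-W\Phi]^2\le[r_L]^2+4\sum_{i=2}^L[H_iR_i]^2 .
\]
The bounds in \eqref{eq:res} decrease geometrically in $j$. By the triangle inequality they also hold, with a larger $C$, for $R_i$ and $K_i$ in place of $r_j$ and $K_j$. The matrix $R_i$ involves only $\Phi$ and the period other than $t_i$. Hence \eqref{eq:contract} gives
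\[
[H_iR_i]^2\le C(NK_i^{-2\beta}+K_i^{1-\beta}).
\]
Because $K_1\ge\sqrt N$ and $K_L\ge N$,
\[
[\Phi-W\Phi]^2\le C\Bigl(N^{1-\beta}+\sum_{i=2}^LK_i^{1-\beta}\Bigr).
\]
The sum is $O(N^{1-\beta})$, $O(\log N)$ or $O(1)$ according as $\beta<1$, $\beta=1$ or $\beta>1$. Now use \eqref{eq:reduce}.

\emph{Step 5: three or more periods.} Assumption~\ref{ass:rate} with $\beta>1$ implies the same assumption with $\beta=1$, so let $\beta\le1$. Since $K_j<2N$, the second bound in \eqref{eq:res} is at most $CNK_j^{-2\beta}$. Fix $j\le L-2$. We have
\[
\mathbf 1'H_{j+1}r_j=0,\qquad \Phi'H_{j+1}r_j=(\Phi-r_{j+1})'r_j=(r_j-r_{j+1})'r_j .
\]
As in Step 3, it follows that
\[
[\Pi H_{j+1}r_j]^2\le\frac8NE_0\bigl(\|r_j\|_F^4+\|r_{j+1}\|_F^4\bigr)\le CNK_j^{-2\beta}.
\]
The periods $t_j,t_{j+1},t_{j+2}$ are distinct. Two applications of \eqref{eq:contract} give
\[
[H_{j+1}r_j]^2\le C(NK_j^{-2\beta}+K_j^{1-\beta}),\qquad
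[H_{j+2}H_{j+1}r_j]^2\le C(NK_j^{-2\beta}+K_j^{2-\beta}/N).
\]
Finally, $\Phi-W\Phi=\sum_{j=1}^LH_L\cdots H_{j+1}r_j$, and projections are contractions. Therefore
\[
[\Phi-W\Phi]\le[r_L]+[r_{L-1}]+C\sum_{j\le L-2}\bigl(N^{1/2}K_j^{-\beta}+N^{-1/2}K_j^{1-\beta/2}\bigr)\le CN^{(1-\beta)/2}.
\]
Together with \eqref{eq:reduce}, this completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
\emph{Step 1: placing models in $\mathcal Y$.} The first $N+1$ coefficients map $\mathcal Y$ onto a subset of $\mathbb R^{N+1}$ contained in no hyperplane. Choose $N+2$ points of $\mathcal Y$ with affinely independent images. Their convex hull lies in $\mathcal Y$ and is mapped bijectively onto a simplex with nonempty interior. Inverting this map on a small cube gives an affine map
\[
G:[-4N,4N]^{N+1}\to\mathcal Y
\]
whose image has diameter at most one, and for which the first $N+1$ coefficients of $G(z)$ are $z_*+\epsilon z$, with fixed $z_*$ and $\epsilon>0$. Independently of $N$, choose also $y_*$ and $e\ne0$ with $\|e\|\le1$ and $y_*+[-5,5]e\subset\mathcal Y$.

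\emph{Step 2: the models.} Let $p(x)=\cos^2(\pi x/2)1\{|x|\le1\}$. This density is regular with $\|(\sqrt p)'\|_{L^2}=\pi/2$, so Lemma~\ref{lem:shift} applies to shifts of length at most $1/\pi$. Its standard deviation is $s=(1/3-2/\pi^2)^{1/2}\in(1/3,1)$.

Let $s\phi_i$ and $\xi_i$ have density $p$, and let the \emph{types} $c_{it}$ be uniform on $\{1,\dots,N\}$, all independent. Put
\[
h_k^2=\frac{\beta}{1+\beta}\min(1,Nk^{-1-\beta}),\qquad k=1,\dots,N .
\]
For parameters $|\theta|\le1$ and $|b_{tk}|\le h_k$, define
\[
Y_{it}=G\bigl(\phi_i+b_{t,c_{it}},\,1\{c_{it}=1\},\dots,1\{c_{it}=N\}\bigr)\quad(t\le T_0),\qquad
Y_{iT}=y_*+(\theta+\phi_i+\xi_i)e .
\]
Absorb the mean of the type-dependent part into $\eta_t$. Assumptions~\ref{ass:model} and~\ref{ass:overlap} then hold with $J=\Lambda=1$, and all errors have norm at most one.

The first $K$ coefficients include the indicators of the types below $K$. An affine function of them therefore equals $\phi_i+b_{t,c_{it}}1\{c_{it}\ge K\}$. Since $h_k\le1$,
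\[
v_t(K)\le\frac2N\sum_{k=K}^Nh_k^2\le\frac{2\beta}{1+\beta}\sum_{k\ge K}k^{-1-\beta}\le2K^{-\beta}.
\]
All these models thus belong to $\mathcal P$. Give $\theta$ and the $b_{tk}/h_k$ independent priors with density $p$. It suffices to bound the Bayes risk from below.

\emph{Step 3: the term $1/N$.} Shift $\theta$ by $\delta=1/(\pi\sqrt N)$ and $\xi_2,\dots,\xi_N$ by $-\delta$. The data and the loadings are unchanged, while $m_1$ moves by $\delta e$. By Lemma~\ref{lem:shift}, the Bayes risk is at least $c/N$, even if the loadings are revealed.

\emph{Step 4: types not seen among the controls.} Let $\mathcal U$ be the event that $c_{it}\ne c_{1t}$ for all $i\ge2$ and $t\le T_0$. Given the types of unit $1$, its probability is $(1-1/N)^{(N-1)T_0}\ge\exp(-T_0)$. Condition on any configuration of types in $\mathcal U$, and let $k_*=\max_tc_{1t}$.

Shift $\phi_1$ by $\delta=h_{k_*}/(\pi\sqrt{T_0+1})$ and each $b_{t,c_{1t}}$ by $-\delta$. No control involves these parameters, so the data are unchanged, and $m_1$ moves by $\delta e$. In the variables with density $p$, the shift has squared length
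\[
\delta^2\Bigl(s^2+\sum_th_{c_{1t}}^{-2}\Bigr)\le\pi^{-2}.
\]
By Lemma~\ref{lem:shift}, the Bayes risk is at least $c\,Eh_{k_*}^2$. Since $P(k_*=k)\ge k^{T_0-1}/N^{T_0}$,
\[
Eh_{k_*}^2\ge c\sum_{k=1}^N\frac{k^{T_0-1}}{N^{T_0}}\min(1,Nk^{-1-\beta}).
\]
For $T_0=1$, the terms with $k\le N^{1/(1+\beta)}$ give $cN^{-\beta/(1+\beta)}$. For $T_0=2$ and $\beta=1$, the terms with $k\ge\sqrt N$ give $cN^{-1}\sum_{\sqrt N\le k\le N}k^{-1}\ge c'N^{-1}\log N$. In every case $Eh_{k_*}^2\ge h_N^2=cN^{-\beta}$. With Step 3, these bounds cover all entries of \eqref{eq:rate}. \qed

\paragraph{Proof of Remark~\ref{rmk:light}.}
Keep $G$, $\phi_i$ and $Y_{iT}$ as above. Let $n=\lfloor N^{1/(1+\beta)}\rfloor$, let the $g_i$ be independent and uniform on $\{-1,1\}^n$, and set
\[
Y_{i1}=G(\phi_i+b'g_i,\,g_i,\,0,\dots,0).
\]
Give the coordinates of $2\sqrt N\,b$ independent priors with density $p$. Then $v_1(K)\le|b|^2+3|b|^4\le n/N\le K^{-\beta}$ for $K\le n$, and $v_1(K)=0$ for $K>n$.

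Put $u_i=g_i'g_1/n$, so that $u_1=1$. By Markov's inequality, $\sum_{i\ge2}u_i^2\le2N/n$ with probability at least $1/2$. Condition on such signs. Shift $b$ by $-\delta g_1/n$, every $\phi_i$ by $\delta u_i$, and $\xi_i$ by $-\delta u_i$ for $i\ge2$. The data are unchanged and $m_1$ moves by $\delta e$. The standardized shift has squared length at most $9\delta^2N/n$. Taking $\delta=\sqrt{n/N}/(3\pi)$ gives a Bayes risk of at least $cn/N$. \qed

\paragraph{Proof of Remark~\ref{rmk:hetero}.}
Lemma~\ref{lem:smoother} and Step 1 of the proof of Theorem~\ref{thm:upper} do not use independence among the pre-treatment periods. They give the upper bound. For the lower bound, modify the proof of Theorem~\ref{thm:lower} so that each unit keeps one type $c_i$ in all periods. Multiply both $b_{t,c_i}$ and the indicator vector by an independent random sign $\chi_{it}$. The errors are then centered and independent given $c_i$, and the bound on $v_t$ is unchanged. In Step 4, condition also on the signs and shift $b_{t,c_1}$ by $-\chi_{1t}\delta$. The Bayes risk is at least $c\,Eh_{c_1}^2\ge c'N^{-\beta/(1+\beta)}$. \qed

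\paragraph{Proof of Remark~\ref{rmk:fsc}.}
Take $\Lambda=1$, any bounded post-treatment error with $\sigma>0$, and $\phi_i$ uniform on $[-\sqrt3,\sqrt3]$. For $t\le T_0$, let
\[
Y_{it}=\phi_i\varphi_1+\cos(\theta_{it})\varphi_2+\sin(\theta_{it})\varphi_3,
\]
with independent uniform angles. Put $q=2T_0+1$ and $z_i=(\phi_i,(\cos\theta_{it},\sin\theta_{it})_{t\le T_0})\in\mathbb R^q$. The law of $z_i$ charges no hyperplane, so almost surely no $q+1$ of these points lie on one. Also $z_1$ is almost surely outside the convex hull of the others, since every point of a circle is extreme in the disc.

The FSC weights $\gamma$ minimize the pre-treatment squared distance over the simplex. They are therefore carried by a supporting hyperplane of that hull, and hence by at most $q$ controls. Thus $|\gamma|^2\ge1/q$.

Let $H$ project onto the column space of the matrix of centered control vectors $z_i'$. By Lemma 1 of Okano and Kurisu (2026), the augmented weights differ from $\gamma$ by a linear combination of centered control coefficient vectors, which lies in $\ran H$. Their squared norm is at least $|(I-H)\gamma|^2\ge1/q-\max_iH_{ii}$. The $z_i$ are bounded with nonsingular covariance, so $\max_iH_{ii}\to0$ almost surely. When $\mathcal Y=\mathcal H$, the risk is at least $\sigma^2$ times the expected squared norm of the weights. Fatou's lemma finishes the proof. \qed

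\paragraph{Proof of Theorem~\ref{thm:inf}.}
Convergence in probability under $P_0$ implies the same under Assumption~\ref{ass:overlap}. Let $u_i'$ be row $i$ of $W\Phi-\Phi$. Then
\[
\hat Y_i-m_i=A_Tu_i+\sum_{l=1}^NW_{il}\varepsilon_{lT}+W_{i1}(\tilde Y_1-Y_{1T}).
\]
Since $\|W\|_{\mathrm{op}}\le1$,
\[
\frac1N\sum_iE_0\|\hat Y_i-m_i\|^2\le\frac3N\bigl\{E_0\|(\Phi-W\Phi)B\|_F^2+\sigma^2E_0\|W\|_F^2+C\bigr\}.
\]
The right-hand side tends to zero by the proofs of Theorems~\ref{thm:cm}(a) and~\ref{thm:upper}.

The residual norms thus differ from the $\|\varepsilon_{iT}\|$ by $o_P(1)$ in average square. Their empirical distribution converges weakly, in probability, to the distribution $F$ of $\|\varepsilon_{2T}\|$. As $F$ is continuous, the distribution functions converge uniformly, and so $F(\hat q)\to1-\alpha$ in probability.

Put $D=d(\hat\nu,\nu^*)=o_P(1)$. The error $\varepsilon_{1T}$ is independent of $\phi_1$ and the data. By the triangle inequality, the conditional coverage lies between $F(\hat q-D)$ and $F(\hat q+D)$. Uniform continuity of $F$ gives the result. \qed

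\subsection{Proofs for Appendix~\ref{sec:aux}}

\paragraph{Proof of Lemma~\ref{lem:energy}.}
Let $d_0=0$, $d_j=x-H_j\cdots H_1x$ and $a_j=H_jd_{j-1}$, and set $a_0=0$. Then $a_1=0$ and $d_j=r_j+a_j$ with $r_j\perp a_j$. Also $a_{j+1}=H_{j+1}(a_j+r_j)$, so $\|a_{j+1}\|^2=\langle a_{j+1},a_j+r_j\rangle$. Equivalently,
\[
\|a_{j+1}\|^2-\|a_j\|^2+\|a_{j+1}-a_j\|^2=2\langle a_{j+1},r_j\rangle .
\]
Sum over $j=1,\dots,L-1$, and put $D=\sum_{j=1}^{L-1}\|a_{j+1}-a_j\|^2$. This gives
\[
\|a_L\|^2+D=2\sum_{j=1}^{L-1}\langle a_{j+1},r_j\rangle .
\]
For $2\le i\le L$, let $b_i=a_i-a_{i-2}$. The nesting assumption gives $b_i\in\ran H_i$, and the triangle inequality gives $\sum_i\|b_i\|^2\le4D$. Since $a_{j+1}=b_{j+1}+b_{j-1}+\cdots$, changing the order of summation yields
\[
\|a_L\|^2+D=2\sum_{i=2}^L\langle b_i,R_i\rangle=2\sum_{i=2}^L\langle b_i,H_iR_i\rangle\le\frac14\sum_{i=2}^L\|b_i\|^2+4\sum_{i=2}^L\|H_iR_i\|^2 .
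\]
The first term on the right is at most $D$. Cancel $D$ and use $\|d_L\|^2=\|r_L\|^2+\|a_L\|^2$. \qed

\paragraph{Proof of Lemma~\ref{lem:shift}.}
For (a), let $\mathcal E=\{\omega:\|\hat m(X(\omega))-m(\omega)\|<\|\Delta\|/2\}$. The events $\{\omega\in\mathcal E\}$ and $\{\omega+w\in\mathcal E\}$ are disjoint, and their probabilities differ by at most $1/2$. Hence $P(\omega\in\mathcal E)\le3/4$, which gives the bound.

For (b), total variation is at most the $L^2$ distance between the square roots of the densities. The square of that distance is subadditive over independent coordinates. In one coordinate,
\[
\|\sqrt p(\cdot-w_l)-\sqrt p\|_{L^2}\le|w_l|\,\|(\sqrt p)'\|_{L^2}.
\]
This proves the claim for finite sequences. For infinite sequences, total variation is the supremum of its values over the finite-dimensional marginals. \qed

\end{document}
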